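# Multipliers of exact two-layered perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

For $N\ge2$, the subsets of $\mathbb R^N$ that a two-layered perceptron with hard limiting nodes can classify exactly are not closed under intersection. They are, however, closed under intersection with a convex polyhedron. We ask which other subsets can take the place of the polyhedron, and call these multipliers. We give two necessary and sufficient conditions, valid in every dimension and without assumptions on boundedness or general position. The first is that the input of the output node can be made constant on the subset within any prescribed tolerance. A union of eight squares shows that the tolerance cannot always be zero. The second condition is combinatorial and can be verified in polynomial time for fixed $N$ and rational data. It implies that a multiplier which is the closure of a connected open set is convex, and it determines which unions of disjoint full-dimensional polytopes are multipliers.

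**Keywords:** Classification, Multi-Layered Perceptrons, Closure Properties, Hyperplane Arrangements

## 1 Introduction

In [12], Zwietering, Aarts and Wessels studied the collection $C_2$ of subsets of $\mathbb R^N$ that can be classified exactly by a two-layered perceptron. Their sufficient condition and their decomposition algorithm both rest on one closure property: if $V$ is a convex polyhedron, possibly with some faces removed, then $V\setminus W\in C_2$ for every $W\in C_2$. In this paper we determine all subsets $V$ with this property. We call them *multipliers*, because multiplication by their indicator function preserves $C_2$.

Why should one want to know the multipliers? A multiplier is a region to which any two-layered classifier can be confined without adding a layer. The multipliers are therefore exactly the sets that can replace the polyhedra in the inductive construction of [12]. That construction uses convexity only to obtain a network whose output node receives the same input at all points of $V$, and its authors describe this feature as essential. We show that they are right if the hidden nodes added for $V$ must be chosen independently of $W$. Otherwise the feature is not necessary, but an approximate form of it is both necessary and sufficient.

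Earlier work has concentrated on whether a single given subset belongs to $C_2$. Iterated differences of polyhedra were found independently by Shonkwiler [10] and studied further by Cabrelli et al. [3] and Mayoraz [8]. Gibson [5] characterized the planar sets that are classifiable on a bounded domain when the boundary lines are in general position, and Sweatman et al. [11] extended this approach to higher dimensions. Brightwell et al. [2] treated multiple intersection points in the plane and found a non-local obstruction, the critical cycle. Khalife et al. [7] described the functions representable with two hidden layers. These results do not settle our question, in which $W$ ranges over all of $C_2$, including sets in special position with respect to $V$. We know of no earlier converse to the closure property of [12].

Some of our tools are borrowed. Evaluating a piecewise constant function along a chain of subspaces is familiar from Hadwiger's invariants of polytopes [6]. Obtaining a network by sampling an integral is due to Barron [1]. Our cycle condition resembles the critical cycles of [2], and it is derived with the usual potentials for shortest paths.

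Section 2 introduces the notation. Section 3.1 characterizes multipliers in terms of networks, Section 3.2 characterizes them in terms of the subset, and Section 3.3 gives a decomposition algorithm. Concluding remarks and references follow. All proofs are in the Appendix.

## 2 Preliminaries

Let $\theta(\lambda)=1$ for $\lambda\ge0$ and $\theta(\lambda)=0$ otherwise. A *hidden layer* is a tuple $h=(h_1,\dots,h_k)$ of functions $h_i(x)=\theta(a_i\cdot x+b_i)$ on $\mathbb R^N$. A *net function* on $h$ is a function $F=w_0+\sum_i w_ih_i$ with real weights. It is the input of the output node of a two-layered perceptron (2-LP), which classifies the set $\{F\ge0\}$. These sets form $C_2$.

As in [12], $U$ consists of the finite unions of finite intersections of open and closed half-spaces, and $V^*$ denotes the complement of $V$. A net function takes finitely many values. Hence $C_2\subseteq U$, $C_2$ is closed under complements, and every $W\in C_2$ has a net function $G$ such that, for some $\Lambda\ge1$,
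$$G\ge0\text{ on }W,\qquad G\le-1\text{ on }W^*,\qquad |G|\le\Lambda. \tag{1}$$

A subset $V\subseteq\mathbb R^N$ is a **multiplier** if $V\setminus W\in C_2$ for all $W\in C_2$, or equivalently if $V\cap W\in C_2$ for all $W\in C_2$. Taking $W=\emptyset$ in the first form shows that every multiplier belongs to $C_2$.

Next we attach a finite graph to a subset in $U$. Put $E=\mathbb R^{N+1}$ and $\hat x=(1,x)$. Let $\mathcal A$ be a finite set of non-zero linear forms on $E$ that contains the first coordinate $\ell_0$. A *cell* is a class of points $x\in\mathbb R^N$ that have the same signs $\operatorname{sgn}\ell(\hat x)\in\{-1,0,1\}$ for all $\ell\in\mathcal A$. Every $V\in U$ is a union of cells for a suitable $\mathcal A$.

A *flat* is an intersection of kernels of forms in $\mathcal A$. The largest flat is $E$, and the smallest is denoted by $B_0$. A flat is *infinite* if $\ell_0$ vanishes on it. Otherwise it is *finite*, and corresponds to an affine subspace of $\mathbb R^N$.

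Let $\mathcal A_B$ consist of the forms in $\mathcal A$ that vanish on the flat $B$. Their signs divide $E\setminus B$ into convex cones. Each such cone $\sigma$ is open in its linear span, which is a flat $B'\supsetneq B$, and we write $\sigma:B\to B'$. Note that then also $-\sigma:B\to B'$.

The vertices of our graph are the flats and one extra vertex $\omega$. Its arcs, called *steps*, are of three kinds.

- A *paired step* is a cone $\sigma:B\to B'$ with $B$ and $B'$ both finite or both infinite.
- An *entering step* is a cone $\sigma:B\to B'$ with $B$ infinite, $B'$ finite and $\ell_0>0$ on $\sigma$. In this case $-\sigma$ is not a step.
- A *stop* leads from each finite flat to $\omega$.

A *path* always runs from $B_0$ to $\omega$. It consists of steps $\sigma_j:B_{j-1}\to B_j$ $(j=1,\dots,k)$, followed by a stop.

A path $p$ assigns a sign to every $\ell\in\mathcal A$. This sign is $0$ if $\ell$ vanishes on $B_k$. Otherwise it is the sign of $\ell$ on $\sigma_j$, where $B_j$ is the first flat of $p$ on which $\ell$ does not vanish. For $z_j\in\sigma_j$ and small $t>0$ these are the signs at $\sum_jt^jz_j$, and the sign of $\ell_0$ is positive. They therefore define a cell $c(p)$. We say that $p$ *ends in* $V$ if $c(p)\subseteq V$.

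In the plane, for instance, a path may enter at a vertex, move a little along a line, move much less to one side of that line, and stop. The cells correspond to the entering steps out of $B_0$, so every cell is of the form $c(p)$.

## 3 Main results

### 3.1 A necessary and sufficient condition on the network

We call a net function $F$ **$\varepsilon$-level for $V$** if
$$1\le F\le1+\varepsilon\ \text{ on }V,\qquad F<0\ \text{ on }V^*.$$
After rescaling, the networks for polyhedra in [12, Theorem 4] are $0$-level. Our first theorem states the sense in which this cannot be avoided.

**Theorem 1** *Let $V\subseteq\mathbb R^N$ and let $h$ be a hidden layer. The following are equivalent.*

1. *Some net function on $h$ is $0$-level for $V$.*
2. *Whenever a 2-LP with hidden layer $h'$ classifies $W$, some 2-LP with hidden layer $(h,h')$ classifies $V\setminus W$.*

The reason is the following property of finite sets.

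**Lemma 1** *Let $\mathcal L$ be a linear space of real functions on a finite set $X$ that contains the constants, and let $S\subseteq X$. Suppose that for every $G\in\mathcal L$ there is an $F\in\mathcal L$ with $\{F\ge0\}=S\setminus\{G\ge0\}$. Then some function in $\mathcal L$ is zero on $S$ and negative on $X\setminus S$.*

For a multiplier, the additional hidden nodes may depend on $W$ in any way. This changes the answer as follows.

**Theorem 2** *A subset $V\subseteq\mathbb R^N$ is a multiplier if and only if it has an $\varepsilon$-level net function for every $\varepsilon>0$. In that case $K\varepsilon^{-2}$ hidden nodes suffice for $0<\varepsilon\le1$, where $K$ depends only on $V$.*

**Corollary 1** *If $V$ is a multiplier and $W$ has a net function with $k$ hidden nodes that satisfies (1), then $V\setminus W$ can be classified with at most $k+4K\Lambda^2$ hidden nodes. Finite intersections, affine preimages and Cartesian products of multipliers are multipliers.*

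### 3.2 A necessary and sufficient condition on the subset

Let $V$ be a union of cells of $\mathcal A$. A step or flat is *used* if it lies on a path that ends in $V$. We define a directed graph $\Gamma(V)$ on the flats. Its arcs are all the paired steps, together with a *return arc* $B'\to B$ whenever two opposite paired steps $\sigma,-\sigma:B\to B'$ are both used.

**Theorem 3** *A union $V$ of cells of $\mathcal A$ is a multiplier if and only if both of the following hold.*

**(A)** *Every path that consists of used steps ends in $V$.*

**(B)** *No directed cycle of $\Gamma(V)$ contains an unused step that starts in a used flat.*

To interpret (A), cut a path at a flat $B$. The first part selects a place in $B$, and the second part selects a way of leaving $B$ or stopping there. So (A) says that $V$ has the same local shape at all generic places of $B$ near which it is present. For hyperplanes this excludes, in particular, the configuration of two spheres in [12, Theorem 3].

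Theorems 2 and 3 are proved together. A *length function* assigns a real number $f(\sigma)$ to every step, subject to $f(-\sigma)=-f(\sigma)$ for paired steps. The length $f(p)$ of a path is the sum over its steps. We say that $f$ *singles out* $V$ if $f(p)=0$ for the paths that end in $V$ and $f(p)>0$ for all others.

**Lemma 2** *If a union of cells is a multiplier, then some length function singles it out.*

**Lemma 3** *Let $f$ be a length function and $0<\varepsilon\le1$. There is a net function $F$ with $O(\varepsilon^{-2})$ hidden nodes such that, for every $x\in\mathbb R^N$, the value $F(x)$ is within $\varepsilon$ of a convex combination of the numbers $f(p)$ with $x\in c(p)$. The implied constant depends only on $\mathcal A$ and $f$.*

**Lemma 4** *A union of cells is singled out by a length function if and only if it satisfies (A) and (B).*

The criterion simplifies considerably for the following subsets. Call $V\in U$ *solid* if it is the closure of its interior. The *tangent cone* at a face of a polytope consists of the directions that point into the polytope from a relative interior point of that face.

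**Corollary 2**

1. *Every component of the interior of a solid multiplier is convex. Hence a solid with connected interior is a multiplier if and only if it is a convex polyhedron.*
2. *A finite union $V$ of pairwise disjoint $N$-dimensional compact convex polytopes is a multiplier if and only if*
   - (a) *no hyperplane spanned by a facet meets the interior of $V$, and*
   - (b) *faces with the same affine hull have the same tangent cone.*

Thus, among solids with connected interior, the closure property of [12] cannot be extended. The next theorem shows that in general it can, and that the conditions in Theorems 1 and 2 are different.

**Theorem 4** *Let $V\subseteq\mathbb R^2$ be the union of the eight closed axis-parallel squares of side $0.95$ centred at the non-zero points of $\{-1,0,1\}^2$.*

1. *$V$ is a multiplier.*
2. *An $\varepsilon$-level net function for $V$ with $k$ hidden nodes satisfies $(k+1)\varepsilon>1$. In particular, $V$ has no $0$-level net function.*
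3. *$V$ is not an iterated difference $V_1\setminus(V_2\setminus(\cdots\setminus V_l))$ of convex sets.*

Condition (B) does not follow from (A), and arbitrarily long cycles can be needed to detect its failure.

**Example** Let $v_1,\dots,v_m$ be the vertices of a convex polygon in cyclic order, and let $L_i$ be the line through $v_i$ and $v_{i+1}$ (indices modulo $m$). Let $S_i\subseteq L_i$ be a closed segment that starts at $v_i$, passes through $v_{i+1}$, and ends before it meets any further line $L_j$. Then $S_1\cup\dots\cup S_m$ satisfies (A) but is not a multiplier, whereas the union of any $m-1$ of the segments is a multiplier. In particular, a connected multiplier need not be convex.

### 3.3 A decomposition algorithm

Write $V_1\setminus V_2\setminus\cdots\setminus V_l$ for $V_1\setminus(V_2\setminus(\cdots\setminus V_l))$. If all $V_i$ are multipliers, this set belongs to $C_2$ by induction. By Theorem 4, this sufficient condition covers strictly more subsets than [12, Corollary 1].

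We verify it for a given $\mathcal A$ by replacing the convex hull in the algorithm DECAL-1 of [12] with the following operation on unions of cells.

```
HULL(T)
repeat
    mark the steps used by T and the steps on a cycle of Γ(T);
    T := union of the cells c(p) over all paths p with only marked steps
until T is unchanged;
return T
```

```
DECAL-M
l := 0;  T := V;
while T ≠ ∅ do
    V[l+1] := HULL(T);
    if l ≥ 1 and V[l+1] = V[l] then report failure and halt;
    T := V[l+1] \ T;  l := l + 1
od
```

**Theorem 5** *Let $V$ be a union of cells of $\mathcal A$.*

1. *$\mathrm{HULL}(V)$ is the smallest multiplier that contains $V$ and is a union of cells. In particular, $V$ is a multiplier if and only if $\mathrm{HULL}(V)=V$.*
2. *If $V$ is an iterated difference of multipliers that are unions of cells, then DECAL-M finds a shortest such decomposition. Otherwise it reports failure.*
3. *For fixed $N$, rational $\mathcal A$, and $V$ given as a list of cells, both algorithms run in polynomial time.*

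## 4 Concluding remarks

We determined the regions to which every exact 2-LP can be confined. They are the regions on which the input of the output node can be made nearly constant, and they are recognized by two conditions on a finite graph.

Some quantitative questions remain. For the eight squares, the least size of an $\varepsilon$-level net function lies between the orders $\varepsilon^{-1}$ and $\varepsilon^{-2}$, and we have not determined it. Theorems 1 and 4 show that no fixed set of additional hidden nodes works for this multiplier and all $W$. They do not show that the number of additional nodes must be unbounded. Finally, DECAL-M searches only among unions of cells of the given $\mathcal A$, although its test for a single multiplier is valid for any $\mathcal A$ that describes the subset.

## Appendix

### Proof of Lemma 1

Choose a maximal $S_0\subseteq S$ such that the evaluations at the points of $S_0$ are linearly independent on $\mathcal L$. Functions in $\mathcal L$ then take arbitrary values on $S_0$, and a function that vanishes on $S_0$ vanishes on $S$.

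For each $s\in\{-1,1\}^{S_0}$, apply the hypothesis to a function $G$ that equals $-s$ on $S_0$. After adding a small positive constant, we obtain an $F_s\in\mathcal L$ that is negative on $X\setminus S$ and has the strict signs $s$ on $S_0$.

The restrictions of the $F_s$ to $S_0$ meet every open orthant, so no linear functional is positive on all of them. Hence some convex combination of the $F_s$ vanishes on $S_0$. It vanishes on $S$ and is negative on $X\setminus S$. ∎

### Proof of Theorem 1

Let $G$ satisfy (1), and let $F$ be $\varepsilon$-level for $V$ with $0\le\varepsilon\le1/(2\Lambda)$. Following [12], consider
$$\Lambda(F-1)-G-1. \tag{2}$$
On $V^*$ this function is negative. On $V$ it lies between $-G-1$ and $-G-\frac12$, so there it is non-negative exactly at the points of $W^*$. Thus (2) classifies $V\setminus W$. The case $\varepsilon=0$ shows that the first statement implies the second.

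Conversely, take $h'=h$. The choice $W=\emptyset$ shows that $V$ is a union of classes on which $h$ is constant. Apply Lemma 1 to the finite set of these classes and the net functions on $h$. This gives an $F$ that is zero on $V$ and negative on $V^*$. Then $1+\lambda F$ is $0$-level for large $\lambda$. ∎

### Proof of Lemma 2

Choose a basis of every flat. For every step $\sigma$ other than a stop choose $z_\sigma\in\sigma$, with $z_{-\sigma}=-z_\sigma$ for paired steps. Given a path $p$ with steps $\sigma_j:B_{j-1}\to B_j$ and a sign $\eta=\pm1$, let $y_1,y_2,\dots$ be the list
$$\eta\cdot(\text{basis of }B_0),\ z_{\sigma_1},\ \eta\cdot(\text{basis of }B_1),\ \dots,\ z_{\sigma_k},\ \eta\cdot(\text{basis of }B_k).$$
Put $z_p^\eta(t)=\sum_it^iy_i$.

Let $\ell$ be any linear form on $E$, not necessarily in $\mathcal A$. For small $t>0$, its sign at $z^\eta_p(t)$ is that of the first non-zero $\ell(y_i)$. If $\ell$ vanishes on $B_k$, it vanishes on both curves. Otherwise let $B_j$ be the first flat of $p$ on which it does not vanish. There are two cases.

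- If $j\ge1$ and $\ell(z_{\sigma_j})\ne0$, then $\ell$ has the sign of $\ell(z_{\sigma_j})$ on both curves.
- Otherwise $\ell$ has opposite non-zero signs on the two curves.

The second case does not occur for $\ell\in\mathcal A$. So after division by their first coordinate, both curves lie in $c(p)$ for small $t$.

Write $[\,\cdot\,]$ for the truth value of a statement. In all cases, the mean of the eventual values of $\theta\circ\ell$ on the two curves is
$$\tfrac12\sum_{j=1}^k[\ell=0\text{ on }B_{j-1}]\operatorname{sgn}\ell(z_{\sigma_j})\ +\ \tfrac12\bigl(1+[\ell=0\text{ on }B_k]\bigr).$$
The $j$-th term depends only on $\sigma_j$, and changes sign when a paired step is replaced by its opposite. The last term depends only on the stop. The expression is therefore the length of $p$ under a length function. By linearity, every net function $F$ has a length function $f_F$ such that $f_F(p)$ is the mean of the eventual values of $F$ on the two curves of $p$.

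Now let $V$ be a multiplier. Let $X$ be the finite set of all pairs $(p,\eta)$, and let $S$ consist of those for which $p$ ends in $V$. Let $\mathcal L$ be the space of functions on $X$ given by the eventual values of net functions. For every net function $G$ there is a net function $F$ with $\{F\ge0\}=V\setminus\{G\ge0\}$. Evaluating this identity along the curves gives the hypothesis of Lemma 1. Hence some net function $F$ is zero on $S$ and negative on $X\setminus S$, and $-f_F$ singles out $V$. ∎

### Proof of Lemma 3

We construct an exact convex combination of path lengths, split it into one term for each flat, and approximate the terms.

*The convex combination.* Extend $f$ to all cones $\sigma:B\to B'$ by the rule $f(-\sigma)=-f(\sigma)$. Let $e(B)$ be the length of the stop at $B$ if $B$ is finite, and $0$ otherwise.

For a flat $B\ne E$, let $\Sigma_B$ be the unit sphere of $B^\perp$, and let $\pi_B:E\setminus B\to\Sigma_B$ be the normalized orthogonal projection. For a cone $\sigma$ out of $B$, let $\Omega_\sigma$ be the set of $v\in\Sigma_B$ at which every form in $\mathcal A_B$ that is non-zero on $\sigma$ has the same sign as on $\sigma$. These open sets cover $\Sigma_B$, and $\Omega_{-\sigma}=-\Omega_\sigma$.

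Choose a smooth partition of unity $(\varphi_\sigma)$ on $\Sigma_B$ with $\operatorname{supp}\varphi_\sigma\subseteq\Omega_\sigma$. By symmetrizing, we may assume $\varphi_{-\sigma}(v)=\varphi_\sigma(-v)$. Define functions $H_B$ on $E$, from large flats to small ones, by $H_B(z)=e(B)$ for $z\in B$ and
$$H_B(z)=\sum_{\sigma:B\to B'}\varphi_\sigma(\pi_Bz)\,\bigl(f(\sigma)+H_{B'}(z)\bigr)\qquad(z\notin B).$$
Here the sum runs over all cones out of $B$.

Unfolding the recursion expresses $H_{B_0}(\hat x)$ as a convex combination of numbers $f(\sigma_1)+\dots+f(\sigma_k)+e(B_k)$, where $\pi_{B_{j-1}}\hat x\in\Omega_{\sigma_j}$ for all $j$ and $\hat x\in B_k$. By the definition of $\Omega_\sigma$, such a sequence assigns to every $\ell\in\mathcal A$ the sign of $\ell(\hat x)$. In particular it assigns a positive sign to $\ell_0$. It is therefore a path, and its cell contains $x$. It remains to approximate $H_{B_0}$ uniformly.

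*The splitting.* Define functions $g_B$ on $E$, again from large flats to small ones, by
$$H_B=\sum_{D\supseteq B}g_D,$$
where $D$ runs over flats. We claim that $g_B$ is constant on $B$ and equals $\gamma_B\circ\pi_B$ outside $B$, for a smooth odd function $\gamma_B$ on $\Sigma_B$.

This is clear for $B=E$. Assume it for all $D\supsetneq B$. Then $H_B$ and all these $g_D$ are constant on $B$, and hence so is $g_B$. For $z\notin B$ and $v=\pi_Bz$ we have $g_D(z)=g_D(v)$ for all $D\supsetneq B$. The recursion then gives
$$g_B(z)=\sum_{\sigma:B\to B'}\varphi_\sigma(v)\Bigl(f(\sigma)-\sum_{D\supsetneq B,\ D\not\supseteq B'}g_D(v)\Bigr). \tag{3}$$

Suppose that a flat $D\supsetneq B$ contains a point of $\Omega_\sigma$. Every form in $\mathcal A_D\subseteq\mathcal A_B$ vanishes at that point, and hence on $\sigma$. Thus $D\supseteq B'$. Consequently the flats in the inner sum of (3) miss $\Omega_\sigma$. On $\Omega_\sigma$ their functions $g_D$ are therefore smooth and satisfy $g_D(-v)=-g_D(v)$.

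It follows that (3) is a smooth function of $v$. Comparing the terms of $\sigma$ and $-\sigma$ shows that it is odd. This proves the claim.

*The approximation.* We use two known facts.

- Every smooth odd function $\gamma$ on the unit sphere of $\mathbb R^d$ can be written as $\gamma(v)=\int\operatorname{sgn}(u\cdot v)\,\rho(u)\,du$ with $\rho$ smooth and odd. For $d\ge3$ this is the invertibility of the hemispherical transform on smooth odd functions [9]. For $d=2$, in terms of the angle, take $\rho(\alpha)=\frac14\gamma'(\alpha-\frac\pi2)$. For $d=1$ it is trivial.
- For every probability measure on $\mathbb R^d$ and every $m$, there are $m$ points whose empirical measure differs from it by at most $C_d/\sqrt m$ on every open half-space [4, Chapters 3 and 4].

Apply the first fact to $\gamma_B$, and the second to the normalized positive and negative parts of $\rho$, as in [1]. We obtain a linear combination of $O(\varepsilon^{-2})$ functions $\operatorname{sgn}(u\cdot z)$, with $u\in B^\perp$, that vanishes on $B$ and is within $\varepsilon$ of $g_B$ outside $B$.

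It remains to add a constant multiple of the indicator function of $B$. For $B=E$ this is a constant. If $B$ is a hyperplane with normal $u$, the indicator is $[u\cdot z=0]$. Otherwise choose $m=\lceil N/\varepsilon\rceil$ vectors $u_i\in B^\perp$, any $\dim B^\perp$ of which are linearly independent. The mean of the functions $[u_i\cdot z=0]$ is $1$ on $B$ and at most $N/m\le\varepsilon$ elsewhere.

Finally, $\operatorname{sgn}\lambda=\theta(\lambda)-\theta(-\lambda)$ and $[\lambda=0]=\theta(\lambda)+\theta(-\lambda)-1$. Summing over the flats and putting $z=\hat x$ gives a net function with $O(\varepsilon^{-2})$ hidden nodes that is within $O(\varepsilon)$ of $H_{B_0}(\hat x)$. Rescaling $\varepsilon$ completes the proof. ∎

### Proof of Lemma 4

If $V=\emptyset$, then (A) and (B) hold trivially. In this case give length $1$ to the stops and length $0$ to the other steps. From now on let $V\ne\emptyset$, so that $B_0$ is used.

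($\Rightarrow$) Let $f$ single out $V$. From every flat $B$ there is a route to $\omega$. Let $d(B)$ be the least length of such a route, and put $d(\omega)=0$. Then $d(B_0)=0$. For every step $\sigma:B\to B'$, including stops, put
$$r(\sigma)=f(\sigma)+d(B')-d(B)\ge0.$$
The length of a path is the sum of $r$ over its steps. So a path ends in $V$ exactly when $r$ vanishes on all its steps. This gives (A).

For a paired step we have
$$r(\sigma)+r(-\sigma)=2\bigl(d(B')-d(B)\bigr). \tag{4}$$
Thus $d$ does not decrease along paired steps and does not change along return arcs. It is therefore constant on every cycle of $\Gamma(V)$. By (4), $r$ vanishes on every step of such a cycle.

Now let $\sigma$ be a step on a cycle that starts in a used flat. Precede it by the first part of a path ending in $V$, and follow it by a shortest route to $\omega$. On the resulting path $r$ vanishes, so $\sigma$ is used. This gives (B).

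($\Leftarrow$) Let $d(B)$ be the number of flats, including $B$, from which $B$ can be reached in $\Gamma(V)$. Put $d(\omega)=d(B_0)$. For a paired step $\sigma:B\to B'$, the number $\Delta=d(B')-d(B)$ is non-negative, and it is zero exactly when $\sigma$ lies on a cycle. Put
$$r(\sigma)=\begin{cases}0&\text{if }\sigma\text{ is used},\\ 2\Delta&\text{if }-\sigma\text{ is used and }\sigma\text{ is not},\\ \Delta&\text{if neither is used}.\end{cases}$$
If both steps are used, the return arc gives $\Delta=0$. Hence (4) holds in every case. For entering steps and stops, put $r=0$ if the step is used and $r=1$ otherwise.

By (4), the formula $f(\sigma)=r(\sigma)+d(B)-d(B')$ defines a length function. The length $f(p)$ is the sum of the non-negative numbers $r$ along $p$, so it is zero if $p$ ends in $V$. If $p$ does not end in $V$, then by (A) it has a first unused step. This step starts in a used flat, so it has $r>0$, by (B) if it is paired and by definition otherwise. Thus $f$ singles out $V$. ∎

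### Proof of Theorems 2 and 3

Suppose that a length function $f$ singles out a union of cells $V$. Scale $f$ so that its positive path lengths are at least $3$. For $0<\varepsilon\le1$, Lemma 3 gives a net function $F_0$ with $O(\varepsilon^{-2})$ hidden nodes such that $|F_0|\le\varepsilon/2$ on $V$ and $F_0\ge3-\varepsilon/2$ on $V^*$. Then $1+\varepsilon/2-F_0$ is $\varepsilon$-level for $V$.

If a subset $V$ has an $\varepsilon$-level net function for every $\varepsilon>0$, then (2) shows that it is a multiplier.

A multiplier belongs to $U$, so it is a union of cells of some $\mathcal A$. For every such $\mathcal A$, Lemma 2 gives a length function that singles it out.

These three implications prove Theorem 2. Together with Lemma 4 they prove Theorem 3. ∎

### Proof of Corollary 1

The bound follows from (2) with $\varepsilon=1/(2\Lambda)$. Closure under intersections follows from $(V\cap V')\cap W=V\cap(V'\cap W)$. Composing an $\varepsilon$-level net function with an affine map gives an $\varepsilon$-level net function for the preimage. A Cartesian product of two sets is the intersection of two such preimages. ∎

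### Proof of Corollary 2

*Part 1.* Let $V$ be solid. Call a hyperplane *essential* if it contains an $(N-1)$-dimensional piece of the boundary of $V$. Let $\mathcal A$ consist of $\ell_0$ and one form for each essential hyperplane.

Inside an open cell, the boundary of $V$ has dimension at most $N-2$, so it does not disconnect that cell. Since $V$ is solid, it follows that $V$ is a union of closures of open cells.

Now let $V$ be a multiplier, and let $H$ be an essential hyperplane with flat $B$. Some cell $c$ that is open in $H$ has $V$ on exactly one side. Let $\sigma:B\to E$ be the step to that side. If $H$ met the interior of $V$, then some cell $c'$ that is open in $H$ would have $V$ on both sides.

Regard $c$ and $c'$ as entering steps. The paths $(c,\sigma,\text{stop})$ and $(c',-\sigma,\text{stop})$ would end in $V$, while $(c,-\sigma,\text{stop})$ would not. This contradicts (A). So no essential hyperplane meets the interior of $V$, and the components of the interior are open cells. Conversely, convex polyhedra are multipliers by [12, Theorem 4].

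*Part 2.* The essential hyperplanes are now those spanned by facets, so (a) is necessary by Part 1. Assume (a). Each of the polytopes is then the closure of an open cell, and the relative interiors of its faces are cells. We show that (A) is equivalent to (b), and that (b) implies (B).

By induction along a path, (A) is equivalent to the following statement: if two paths ending in $V$ pass through a flat $B$, then the first part of one followed by the second part of the other also ends in $V$.

Let $p$ end in one of the polytopes, say $P$. Its first step lies in the closed cone over $\{1\}\times P$. Since $P$ is bounded, this is an entering step. If we stop $p$ at any of its finite flats $B$, the resulting cell is the relative interior of a face $\Phi$ of $P$ whose affine hull corresponds to $B$. Every face arises in this way.

Any continuation from $B$ gives a cell whose closure contains $\Phi$. As the polytopes are closed and disjoint, this cell lies in $V$ only if it lies in $P$. That happens exactly when the continuation gives each form in $\mathcal A_B$ either the sign $0$ or its sign on the interior of $P$. Hence the set of continuations that end in $V$ determines the tangent cone at $\Phi$, and is determined by it. So (A) is equivalent to (b).

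Finally, assume (b). A used paired step then starts in a finite flat $B$ and gives each form in $\mathcal A_B$ either the sign $0$ or one fixed sign. Not all of these signs are $0$, so the opposite step is not used. Thus $\Gamma(V)$ has no return arcs. Since steps increase the dimension, it has no cycles, and (B) holds. ∎

### Proof of Theorem 4

*Part 1.* The squares satisfy (a) and (b) of Corollary 2.

*Part 2.* Let $F$ be $\varepsilon$-level with $k$ hidden nodes. Move the origin slightly, so that no line of the network passes through a corner of $[0,1]^2$. We may assume that the origin is still outside $V$, and that the interior of $V$ contains the closed squares of side $0.9$ centred at the non-zero points of $\{-1,0,1\}^2$. Call these smaller squares the *cores*. We have
$$F(1,0)+F(0,1)-F(0,0)-F(1,1)>1-\varepsilon. \tag{5}$$

Group the hidden nodes by their lines. A line contributes to the left side of (5) only if it separates one corner from the other three. It then contributes plus or minus the jump of $F$ across it. If the line meets the interior of $V$, this jump is at most $\varepsilon$ in absolute value. It therefore suffices to show that every contributing line meets a core, for then $k\varepsilon>1-\varepsilon$.

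Suppose that a contributing line misses all cores. We distinguish the corner that it cuts off.

- *Corner $(1,1)$.* The line contains points $(s,1)$ and $(1,t)$ with $s,t\in(0.45,0.55)$. Their midpoint lies in the core at $(1,1)$.
- *Corner $(1,0)$.* The line contains points $(s,0)$ and $(1,t)$ with $s\in(0,0.55)$ and $t\in(0.45,0.55)$. The point $\frac14(s,0)+\frac34(1,t)$ lies in the core at $(1,0)$. The corner $(0,1)$ is symmetric.
- *Corner $(0,0)$.* By symmetry we may assume that the line is $y=-\mu(x-s)$, with $0<\mu\le1$ and $s\in(0,0.55)$. Its ordinates at $x=0.6$ and $x=1$ lie in $(-1,0)$. To miss the cores at $(1,0)$ and $(1,-1)$, both must lie in $(-0.55,-0.45)$. This forces $\mu<0.25$, but then the ordinate at $x=0.6$ exceeds $-0.15$.

Each case gives a contradiction.

*Part 3.* In the original coordinates, let $Q$ be the open square with vertices $\pm(1,0.475)$ and $\pm(-0.475,1)$. Each vertex lies in the closure of $Q\cap V$ and in the closure of $Q\setminus V$. Hence a convex set that contains either of these two sets contains $Q$.

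Suppose that $V=V_1\setminus\cdots\setminus V_l$ with all $V_i$ convex. Then $Q\cap V\subseteq V_1$, so $Q\subseteq V_1$. It follows that $Q\setminus V\subseteq V_2$, so $Q\subseteq V_2$. Continuing in this way gives $Q\subseteq V_i$ for all $i$. Then $Q\cap V$ is either empty or all of $Q$, a contradiction. ∎

### Proof for the Example

Let $V$ be the union of all the segments, or of all but one, and let $\mathcal A$ describe $V$. Since $V$ is bounded and one-dimensional, the used flats other than $B_0$ are points of $V$ and lines of its segments. A point is reached by only one initial step, and the only used step out of a line is the stop. So (A) holds.

The return arcs lead from a used line $L_i$ to the flats that are points in the relative interior of $S_i$. No other arcs enter a point or lead down from a line or from $E$. Hence every cycle alternates between such points and used lines.

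From such a point of $S_i$, both steps to $L_i$ are used. A step to a different used line exists only from $v_{i+1}$ to $L_{i+1}$, and one of these two steps is unused. It lies on a cycle exactly when the whole chain
$$L_{i+1}\to v_{i+2}\to L_{i+2}\to\cdots\to L_i\to v_{i+1}$$
is present, that is, when no segment is missing. Theorem 3 gives the result. ∎

### Proof of Theorem 5

*Part 1.* We may assume $V\ne\emptyset$. The set $T$ never shrinks during HULL, because paths that end in $T$ consist of used steps. So HULL terminates.

Let $M\supseteq T$ be a multiplier that is a union of cells. Steps used by $T$ are used by $M$, so $\Gamma(T)$ is a subgraph of $\Gamma(M)$. Take the function $r$ for $M$ from the first half of the proof of Lemma 4. It vanishes on all marked steps. Hence every path with only marked steps ends in $M$, and $T\subseteq M$ remains true.

At termination, every path with only marked steps ends in $T$. This gives (A). For (B), let $\sigma$ be a step on a cycle that starts in a used flat. Follow the cycle from $\sigma$ until its first return arc is reached. That arc starts in a used flat. The steps traversed are marked, and can be extended at both ends by used steps to a path. This path ends in $T$, so $\sigma$ is used. By Theorem 3, the final $T$ is a multiplier.

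*Part 2.* This parallels [12, Theorem 6]. The identity $V=V_1\setminus\cdots\setminus V_l\setminus T$ is an invariant of DECAL-M.

Suppose that $T=W_1\setminus\cdots\setminus W_k$, where the $W_i$ are multipliers and unions of cells. Then $M=\mathrm{HULL}(T)\subseteq W_1$, and hence
$$M\setminus T=(M\cap W_2)\setminus W_3\setminus\cdots\setminus W_k.$$
This is a decomposition of the same kind with $k-1$ terms, and for $k=1$ the set $M\setminus T$ is empty. So if $V$ has a decomposition with $k$ terms, the iteration without the failure test reaches $T=\emptyset$ within $k$ rounds.

Let $T_l$ be the value of $T$ after $l$ rounds. Since $T_l\subseteq V_l$, we have $V_{l+1}\subseteq V_l$. If $V_{l+1}=V_l$, then $T_{l+1}=V_l\setminus T_l=T_{l-1}$. The iteration is then periodic and never reaches $\emptyset$, so the report of failure is correct. Otherwise $V_{l+1}$ has fewer cells than $V_l$, so DECAL-M terminates.

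*Part 3.* For fixed $N$ there are polynomially many flats, steps and cells, and they can be listed by linear programming. A path has at most $N+2$ steps, so there are also polynomially many paths. In both algorithms, the number of rounds exceeds the number of cells by at most one. ∎
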